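# THE BOUNDARY LAYER OF LEAST-SQUARES ESTIMATORS IN THE MONOTONE REGRESSION MODEL WITH STOCHASTIC REGRESSORS

Claude

*Autonomous unpublished manuscript*

We determine how fast the boundary of the $d$-dimensional cube may be approached without losing uniform strong consistency of monotone least squares. The regression function is continuous, the errors are i.i.d., and the regressors have conditional densities bounded away from $0$ and $\infty$. We also give a series test for martingale difference errors. For a constant function, uniform regressors and normal errors, we find the exact size of the error in the critical layer.

## 1. Introduction.

When a monotone response function is fitted by least squares, the fitted values at extreme inputs are unreliable. One would like to know how far inward this unreliability reaches. Consider the model

$$y_t=\theta_0(x_t)+\varepsilon_t,\qquad x_t\in[0,1]^d,\tag{1.1}$$

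where $\theta_0$ is continuous and increasing in each coordinate. Let $\hat\theta_T$ minimize $\sum_{t\le T}(y_t-\theta(x_t))^2$ among increasing functions.

Christopeit and Tosstorff [2] allow $x_t$ to depend on past observations and obtain strong consistency, uniformly on fixed compact intervals in the interior. They also show, for $d=1$, that consistency can fail at an endpoint. Our aim is to locate the transition between these two results in every dimension.

The appropriate measure of distance from the boundary is

$$v(x)=\min\Big\{\prod_{r=1}^d x^r,\ \prod_{r=1}^d(1-x^r)\Big\}.$$

For uniform regressors, $Tv(x)$ is the smaller of the expected numbers of observations below and above $x$. Suppose that the regressors have conditional densities bounded away from $0$ and $\infty$, and that the errors are i.i.d., centered and nondegenerate. Theorem 1 gives a necessary and sufficient condition for uniform strong consistency, with the following consequences.

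(a) For $p>1$, it holds on $\{Tv(x)\ge(\log T)^{d/(p-1)}\}$ if and only if $E|\varepsilon_1|^p<\infty$.

(b) It fails on $\{Tv(x)\ge\kappa\log\log T\}$ for every constant $\kappa$, even if the errors are bounded. If they have an exponential moment, it holds once $\kappa$ is replaced by any sequence increasing to infinity.

For a constant $\theta_0$, uniform regressors and $N(0,\sigma^2)$ errors, Theorem 3 measures the failure in (b). At depth $(\kappa+o(1))\log\log T$, the largest error has almost sure upper limit

$$\sigma\sqrt{2\log\frac{\kappa}{\kappa-d}}$$

if $\kappa>d$, and $\infty$ otherwise. Its limit in probability is given by the same rule with $d-1$ in place of $d$. So for $d\ge2$ the iterated logarithm is needed even for convergence in probability.

Consistency in the interior was studied earlier in [9], [14] and [15]. The scale $\log\log T$ is familiar from empirical measures of small intervals and corner rectangles ([11], [6]) and from nearest neighbor regression [5]. The obstacle here is that $\hat\theta_T(x)$ is not an average over a rectangle. Its max-min formula involves all lower sets containing $x$. Such sets can select freely among the minimal sample points, whose number is of order $(\log T)^{d-1}$, and for $d\ge2$ these outweigh the $\log\log T$ observations below $x$. We suppress them by inserting an increasing weight into the optimality conditions.

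Section 2 states the assumptions and theorems and derives a pathwise bound from this weighting (Proposition 1). Section 3 proves the two consistency criteria and compares them with earlier work. Section 4 treats the critical layer. Section 5 draws the consequences for truncated estimators.

## 2. Assumptions and preliminary results.

Vectors are ordered coordinatewise, and $(a,b]=\prod_r(a^r,b^r]$. We write $\mathbf 1=(1,\dots,1)$, and $|k|=\sum_r|k_r|$ for $k\in\mathbb Z^d$. A lower set contains, with each of its points, all smaller points of the cube; upper sets are defined symmetrically. Throughout, $\theta_0$ is continuous and increasing. All results hold for every increasing extension $\hat\theta_T$ of the fitted values to the cube.

Let $\mathscr G_0\subset\mathscr F_0\subset\mathscr G_1\subset\mathscr F_1\subset\cdots$ be $\sigma$-fields such that $x_t$ is $\mathscr F_{t-1}$-measurable and $\varepsilon_t$ is $\mathscr G_t$-measurable. We use (B.1) together with either (B.2) or (B.3).

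**(B.1)** For a constant $\Lambda\ge1$, the conditional law of $x_t$ given $\mathscr G_{t-1}$ has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$.

**(B.2)** The $\varepsilon_t$ are identically distributed, $\varepsilon_t$ is independent of $\mathscr F_{t-1}$, $0<E|\varepsilon_1|<\infty$ and $E\varepsilon_1=0$.

**(B.3)** $E(\varepsilon_t\mid\mathscr F_{t-1})=0$ and $\sup_tE(|\varepsilon_t|^p\mid\mathscr F_{t-1})<\infty$ a.s., for a given $p>1$.

Condition (B.1) is stronger than the design conditions of [2], but it permits feedback from past outputs. For $p>2$, (B.3) is the error condition of [2].

Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. Put

$$R_T(h)=\{x\in(0,1)^d:\ Tv(x)\ge h(\log(1/v(x)))\},\qquad \Delta_T(h)=\sup_{R_T(h)}|\hat\theta_T-\theta_0|.$$

The sets $R_T(h)$ increase to the open cube. Under (B.2), let $S_n=\varepsilon_1+\dots+\varepsilon_n$ and $L_\delta=\sup\{n:|S_n|>\delta n\}$, with $\sup\varnothing=0$.

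**THEOREM 1.** *Assume* (B.1) *and* (B.2). *If*

$$\sum_{m\ge1}m^{d-1}P\big(L_\delta\ge h(m)\big)<\infty\quad\text{for every }\delta>0,\tag{2.1}$$

*then $\Delta_T(h)\to0$ a.s. Otherwise $\limsup_T\Delta_T(h)>0$ a.s.*

REMARK 1. For large $T$ we have $\{Tv\ge h(\log T)\}\subset R_T(h)$. If $h(\log T)\le\sqrt T$, then also $R_T(h(2\,\cdot))\subset\{Tv\ge h(\log T)\}$, as one sees by separating the cases $v\le T^{-1/2}$ and $v>T^{-1/2}$. By comparison with an integral, (2.1) is the same condition for $h$ and $h(2\,\cdot)$. So if $h(\log T)\le\sqrt T$ eventually, Theorem 1 applies equally to the sets $\{Tv\ge h(\log T)\}$ of the Introduction.

For martingale differences we allow each part of the boundary to be approached at its own speed. For $j\in\mathbb N_0^d$ let $Q_j=\prod_r(2^{-j_r-1},2^{-j_r}]$. We state the result for underestimation. The *reflection* $(x,y)\mapsto(\mathbf 1-x,-y)$, which preserves our assumptions, gives its counterpart for overestimation.

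**THEOREM 2.** *Let $p>1$, let $T_j\in\{1,2,\dots,\infty\}$ be arbitrary nonrandom times, and put $R_T=\bigcup_{T_j\le T}Q_j$. If*

$$\sum_j(T_j\operatorname{vol}Q_j)^{1-p}<\infty,\tag{2.2}$$

*then $\sup_{R_T}(\theta_0-\hat\theta_T)^+\to0$ a.s. under* (B.1) *and* (B.3). *If the series diverges, there is a model satisfying* (B.1) *and* (B.3) *in which the upper limit is a.s. positive. In this model $\theta_0=0$, the pairs $(x_t,\varepsilon_t)$ are i.i.d., and $x_t$ is uniform.*

**THEOREM 3.** *Let $\theta_0$ be constant, the $x_t$ i.i.d. uniform, and the $\varepsilon_t$ i.i.d. $N(0,\sigma^2)$ and independent of the regressors. Let $h(s)=\kappa\log(2+s)$, where $\kappa,\sigma>0$. Put $g(u)=\sigma\sqrt{-2\log(1-u)}$ for $0\le u<1$ and $g(u)=\infty$ for $u\ge1$. Then*

$$\Delta_T(h)\to g\Big(\frac{d-1}{\kappa}\Big)\ \text{ in probability},\qquad \limsup_{T\to\infty}\Delta_T(h)=g\Big(\frac d\kappa\Big)\ \text{ a.s.}$$

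The proofs occupy Sections 3 and 4. We prepare for them with a form of the usual optimality conditions (cf. [13]). Sums over observations run over $t\le T$.

**LEMMA 1.** *Let $b\in\mathbb R$, let $w\ge0$ be increasing, and let $O$ be a lower set. Then*

$$\sum_{\hat\theta_T(x_t)<b}w(x_t)(y_t-b)\le0,\tag{2.3}$$

$$\sum_{\hat\theta_T(x_t)\ge b,\ x_t\in O}(y_t-b)\ge0.\tag{2.4}$$

PROOF. For small $s>0$, both $\hat\theta_T+sw1_{\{\hat\theta_T<b\}}$ and $\hat\theta_T-s1_{O\cap\{\hat\theta_T\ge b\}}$ preserve order on the sample. Differentiating the sum of squares at $s=0$ gives the two inequalities with $y_t-\hat\theta_T(x_t)$ in place of $y_t-b$. Replacing $\hat\theta_T(x_t)$ by $b$ preserves them. □

Given an origin $o\in[0,1)^d$ and a ratio $q\in(0,1)$, define a *grid*, indexed by $j\in\mathbb N_0^d$, by

$$z_j^r=o^r+(1-o^r)q^{j_r},\qquad C_j=(z_{j+\mathbf 1},z_j],\qquad O_j=(o,z_j]=\bigcup_{l\ge j}C_l .$$

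Write $\lambda_j=\lambda_j(T)=T\operatorname{vol}C_j$ and $\ell_j=\log(2+|j|)$. With $k=j-i$ and $u(k)=\sum_rk_r^+$, we have

$$\lambda_j=q^{2u(k)-|k|}\lambda_i,\qquad \ell_j\le(1+|k|)\ell_i.\tag{2.5}$$

For a Borel set $U$, introduce the martingale

$$X_T(f,U)=\sum_{t\le T}\big[f(\varepsilon_t)1_U(x_t)-E(f(\varepsilon_t)1_U(x_t)\mid\mathscr G_{t-1})\big].$$

Let $e_j=e_j(T)$ be the maximum of $|X_T(f,C_j)|$ over the three functions $f(\varepsilon)=1,\ \varepsilon,\ |\varepsilon|$.

For the rest of this section assume (B.1), $E(\varepsilon_t\mid\mathscr F_{t-1})=0$ and $E(|\varepsilon_t|\mid\mathscr F_{t-1})\le M$, where $M$ is a constant. Fix $c>0$, put $\beta=c/(2\Lambda)$, and take $q$ so close to $1$ that

$$(M\Lambda+c/\Lambda)(1-q^{2d})\le\beta.\tag{2.6}$$

Fix an index $i$ and an exponent $a\in(0,1]$. Let $w$ equal $w_j=q^{a\,u(j-i)}$ on $C_j$ and $0$ outside $(o,\mathbf 1]$. This function is increasing.

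A *diagonal* is a maximal sequence $C_j,C_{j+\mathbf 1},C_{j+2\cdot\mathbf 1},\dots$, which we identify with its union. Let $D\supset O_i$ be a lower set. Call a cell *active* if it meets $D$, and *leading* if it is the first active cell of its diagonal. Every diagonal enters $O_i$ and so has a leading cell. All later cells lie inside $D$.

Along a diagonal, successive values of $w_j\operatorname{vol}C_j$ have ratios in $[q^{2d},1)$. Hence, on each diagonal,

$$(w_j\operatorname{vol}C_j)_{\rm leading}\le(1-q^{2d})\sum_{\rm active}w_j\operatorname{vol}C_j.\tag{2.7}$$

The sum of $\varepsilon_t+c$ over $x_t\in D\cap C_j$ is at least $-M\Lambda\lambda_j-e_j$ for a leading cell. It is at least $c\lambda_j/\Lambda-(1+c)e_j$ for any other active cell. By (2.6) and (2.7), every diagonal $\Gamma$ therefore satisfies

$$\sum_{x_t\in D\cap\Gamma}w(x_t)(\varepsilon_t+c)\ \ge\sum_{\text{active }C_j\subset\Gamma}w_j\big(\beta\lambda_j-(1+c)e_j\big).\tag{2.8}$$

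These series converge absolutely, since $\sum_j(\lambda_j+e_j)<\infty$.

**PROPOSITION 1.** *There is an $\eta>0$, depending only on $c,q,\Lambda,d$, with the following property. For any $i$ and $T$, if*

$$e_j\le\eta\big(\lambda_j+q^{-|j-i|/4}\lambda_i\big)\quad\text{for all }j,\tag{2.9}$$

*then $\hat\theta_T(z_i)\ge\theta_0(o)-c$.*

PROOF. Suppose not. Then $D=\{\hat\theta_T<\theta_0(o)-c\}$ is a lower set containing $O_i$. Take $a=1$. Since $\theta_0\ge\theta_0(o)$ wherever $w>0$, (2.3) yields

$$\sum_{x_t\in D}w(x_t)(\varepsilon_t+c)\le0.\tag{2.10}$$

Put $k=j-i$. If $u(k)\le3|k|/8$, then $q^{-|k|/4}\lambda_i\le\lambda_j$ by (2.5). Otherwise $w_jq^{-|k|/4}\le q^{|k|/8}$. In both cases

$$w_je_j\le\eta\big(2w_j\lambda_j+q^{|k|/8}\lambda_i\big).$$

Let $G=\sum_{k\in\mathbb Z^d}q^{|k|/8}$. The cell $C_i$ is active and $w_i=1$. Summing (2.8) over all diagonals thus bounds the left side of (2.10) from below by

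$$\big(\beta-(1+c)(2+G)\eta\big)\sum_{\rm active}w_j\lambda_j .$$

This is positive for small $\eta$, a contradiction. □

REMARK 2. Finitely many grids suffice for all points $x\in(0,1]^d$. Choose $\rho\in(0,1/2)$ so that $\theta_0$ changes by at most $c$ when each coordinate changes by at most $2\rho$. Put $o^r=0$ if $x^r\le2\rho$. Otherwise let $o^r$ be the multiple of $\rho$ with $x^r-o^r\in(\rho,2\rho]$. In the grid with this origin, define $i$ by $x\in C_{i-\mathbf 1}$. We say that $(o,i)$ *belongs to* $x$. Since $(x^r-o^r)/(1-o^r)\in[\rho x^r,x^r]$,

$$\rho q\,x^r\le q^{i_r}\le x^r.\tag{2.11}$$

As $z_i\le x$, the conclusion of Proposition 1 implies $\hat\theta_T(x)\ge\theta_0(x)-2c$.

## 3. Proof of the consistency criteria.

We repeatedly use the maximal inequality: a nonnegative supermartingale starting at $1$ reaches $e^u$ with probability at most $e^{-u}$.

**LEMMA 2.** *Assume* (B.1), (B.2) *and $Ee^{|f(\varepsilon_1)|}<\infty$. For any grid and any $\eta>0$, there is an a.s. finite $W$ such that*

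$$|X_T(f,U)|\le\eta T\operatorname{vol}U+W\ell_j\quad\text{for all }T,\ j\text{ and }U\in\{C_j,O_j\}.$$

PROOF. For $|s|\le1$ we have $e^{sy}\le1+sy+s^2e^{|y|}$. Hence $\exp(sX_T-s^2KT\operatorname{vol}U)$ is a supermartingale, where $K=\Lambda Ee^{|f(\varepsilon_1)|}$. Using $\pm s$ with $s=\min(1,\eta/K)$, we obtain

$$P\Big(\sup_T(|X_T|-\eta T\operatorname{vol}U)>u\Big)\le2e^{-su}.$$

So each supremum is finite. Now take $u=(d+1)\ell_j/s$ and apply the Borel–Cantelli lemma. □

The next two lemmas are standard. The first is a form of Doob's optional skipping theorem.

**LEMMA 3.** *Assume* (B.1) *and* (B.2). *Let $U$ range over finitely many disjoint sets of positive volume, and let $\varepsilon_{U,n}$ be the error at the $n$th visit to $U$. Then all the $\varepsilon_{U,n}$ are independent and distributed as $\varepsilon_1$.*

PROOF. By (B.1), each set is visited infinitely often. Take bounded functions $f_{U,n}$ with $Ef_{U,n}(\varepsilon_1)=1$, all but finitely many identically $1$. The product of the $f_{U,n}(\varepsilon_{U,n})$ over the visits up to time $T$ is a bounded martingale, so its limit has mean $1$. Apply this to normalized indicators. □

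**LEMMA 4.** *Let $A_1,A_2,\dots$ be a finite or infinite sequence of independent events, and let $B_n$ be independent of $(A_1,\dots,A_n)$. Then*

$$P\Big(\bigcup_n(A_n\cap B_n)\Big)\ge\big(1-e^{-\sum_nP(A_n)}\big)\inf_nP(B_n).$$

*In particular, if $\sum P(A_n)=\infty$ and $P(B_n)\to1$, then a.s. infinitely many $A_n\cap B_n$ occur.*

PROOF. Decompose according to the first $A_n$ that occurs. For the second claim, apply the first to the tails of the sequence. □

**LEMMA 5.** *Assume* (B.2) *and let $\delta>0$.*

(i) *For $K\in\mathbb N$ and large $n$, $P(L_\delta\ge n)\le2P(L_{\delta/(2K)}\ge Kn)$. Consequently* (2.1) *is unchanged if $h(s)$ is replaced by $K_1h(K_2s)$, for any $K_1,K_2>0$.*

(ii) *Put $\zeta_t=|\varepsilon_t|1_{\{|\varepsilon_t|>H\}}$. If $H$ is large, then for all large $n$,*

$$P(\zeta_1+\dots+\zeta_k>4\delta k\text{ for some }k\ge n)\le4P(L_\delta\ge n).$$

(iii) *Condition* (2.1) *implies $h(s)/\log s\to\infty$.*

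PROOF. (i) Stop at the first $k\ge n$ with $|S_k|>\delta k$. For large $n$, the law of large numbers gives $|S_{Kk}-S_k|\le\delta k/2$ with conditional probability at least $1/2$, and then $|S_{Kk}|>\delta k/2$. This accounts for the factor $K_1$. Comparison with an integral accounts for $K_2$.

(ii) On the event in question, either the positive or the negative errors contribute more than $2\delta k$ for some $k\ge n$. Consider the positive case. Condition on the sequence $(\varepsilon_t1_{\{\varepsilon_t>H\}})_t$, which determines the first such $k$. The remaining errors are conditionally i.i.d., with mean above $-\delta/2$ if $H$ is large. For large $n$, those with $t\le k$ sum to at least $-\delta k$ with probability at least $1/2$, and then $S_k>\delta k$. The negative case is symmetric.

(iii) Choose $b>0$ with $\pi=P(\varepsilon_1>b)>0$, and let $0<\tau<1$. Require that the first $\lceil\tau n\rceil$ errors exceed $b$ and that the rest of the first $n$ sum to at least $-b\tau n/2$. This gives $P(L_{b\tau/2}\ge n)\ge\pi^{\lceil\tau n\rceil}/2$ for large integers $n$. By (2.1) and monotonicity, $mP(L_{b\tau/2}\ge h(m))$ is bounded. Thus $\liminf h(m)/\log m\ge1/(\tau\log(1/\pi))$. Let $\tau\to0$. □

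PROOF OF THEOREM 1. *Sufficiency.* Fix $c>0$, take $q$ as in (2.6) with $M=E|\varepsilon_1|$, and fix one of the origins $o$ of Remark 2. By (2.11), there is a function $h_1(s)=K_1h(K_2s)$ such that, for large $T$,

$$\lambda_i(T)\ge h_1(|i|)\tag{3.1}$$

whenever $(o,i)$ belongs to a point of $R_T(h)$. By Lemma 5, $h_1$ satisfies (2.1), and

$$\lambda_i(T)/\ell_i\to\infty\quad\text{as }T\to\infty,\text{ uniformly over the }i\text{ satisfying (3.1)}.\tag{3.2}$$

We show that a.s., for large $T$, (3.1) implies (2.9).

Let $\delta>0$ and choose $H\ge1$ as in Lemma 5(ii), with $E\zeta_1\le\delta$. Split each of the three functions $f$ into its parts on $\{|\varepsilon|\le H\}$ and $\{|\varepsilon|>H\}$. By Lemma 2, (2.5) and (3.2), for large $T$ the first part contributes to $e_j$ at most

$$\delta\lambda_j+W\ell_j\le\delta\big(\lambda_j+q^{-|j-i|/4}\lambda_i\big).$$

The second part contributes at most $\Lambda\delta\lambda_j+\sum_{x_t\in C_j}\zeta_t$.

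To bound the last sum, apply Lemmas 3 and 5(ii) to each set $O_l$ separately. By (2.1) for $h_1$ and the Borel–Cantelli lemma, all but finitely many $l$ have the following property: for every $k\ge h_1(|l|)$, the first $k$ values of $\zeta$ observed in $O_l$ sum to at most $4\delta k$. For the exceptional $l$ this holds for large $k$, by the strong law.

By Lemma 2 and (3.2), if $T$ is large and $l$ satisfies (3.1), then $O_l$ has been visited at most $K_3\lambda_l$ times, where $K_3=(\Lambda+2)(1-q)^{-d}$. Taking $k=\lceil K_3\lambda_l\rceil$ gives

$$\sum_{x_t\in O_l}\zeta_t\le8K_3\delta\lambda_l .$$

Given $j$, choose $l\le j$ with $|l|=\min(|i|,|j|)$. Then $C_j\subset O_l$ and $\lambda_l=\max(\lambda_i,\lambda_j)$, and $l$ satisfies (3.1) because $i$ does. This proves (2.9) if $\delta$ is small enough.

Proposition 1 and Remark 2 now give $\limsup_T\sup_{R_T(h)}(\theta_0-\hat\theta_T)\le2c$ a.s. Let $c\to0$ and reflect.

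*Necessity.* Suppose (2.1) fails. By Lemma 5(iii) it also fails for $\max(h(s),\log(2+s))$. Enlarging $h$ shrinks $R_T(h)$, so we may assume $h(s)\ge\log(2+s)$.

Use the grid with $o=0$ and $q=1/2$, and put $n_j=(4\Lambda+2d+2)\,h(|j|+d)$. By Lemma 5(i), $\sum_jP(L_\delta\ge n_j)=\infty$ for some $\delta>0$. Let

$$A_j=\{\text{for some }n\ge n_j,\text{ the first }n\text{ errors observed in }C_j\text{ sum to less than }-\delta n\}.$$

These events are independent by Lemma 3. After a reflection if necessary, $\sum_jP(A_j)=\infty$.

Put $K=7\cdot2^d\Lambda^2$ and $c=\delta/(12K)$. Keep only the $j$ with $\min_rj_r\ge r_0$, where $r_0\ge1$ is so large that $\theta_0\le\theta_0(0)+c$ on $O_j$. The series still diverges, because $P(A_j)$ depends only on $|j|$ and a positive fraction of each large level is kept.

We need bounds on the number $N_T(U)$ of visits to a set $U$. For real $s$,

$$\exp\Big(sN_T(U)-(e^s-1)\sum_{t\le T}P(x_t\in U\mid\mathscr G_{t-1})\Big)$$

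is a supermartingale. Fix $s\ge1$ and an even integer $k$, to be chosen below. Divide $O_j$ into $k^d$ congruent half-open *boxes*, and put $u_j=(d+1)\ell_j$. Use the supermartingales with parameters $-1$, $1$ and $s$, and the Borel–Cantelli lemma. A.s., for all but finitely many $j$, all $T$, and all unions $U$ of boxes of $O_j$,

$$\frac{T\operatorname{vol}U}{2\Lambda}-u_j\le N_T(U)\le\min\Big\{2\Lambda T\operatorname{vol}U+u_j,\ e^s\Lambda T\operatorname{vol}U+\frac{u_j}s\Big\}.\tag{3.3}$$

Suppose that $A_j$ occurs with a certain $n$ and that (3.3) holds. Let $T$ be the time of the $n$th visit to $C_j$. Since $n\ge2u_j$,

$$n/(4\Lambda)\le\lambda_j(T)\le3\Lambda n,\qquad N_T(O_j)\le Kn.$$

On $C_j$ we have $v(x)\ge\operatorname{vol}C_j=2^{-|j|-d}$, so $Tv(x)\ge h(|j|+d)$. Thus $C_j\subset R_T(h)$.

Say that an upper set *cuts* a box if it meets the box without containing it. It cuts at most one box on each diagonal of boxes, and so at most $dk^{d-1}$ in all. By (3.3), the cut boxes contain at most

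$$\big(3\cdot2^de^s\Lambda^2d/k+1/(2s)\big)\,n$$

observations. Choose $s$, and then $k$, so that this is at most $\delta n/(4(M+1))$, where $M=E|\varepsilon_1|$.

Let $B_j$ be the event that for every box $U\subset O_j\setminus C_j$ and every $m$,

$$\sum_{l\le m}\varepsilon_{U,l}\le cm+\frac{\delta n_j}{4k^d},\qquad \sum_{l\le m}|\varepsilon_{U,l}|\le(M+1)m+\frac{\delta n_j}{4k^d}.$$

By the strong law, $P(B_j)\to1$. The set $O_j\setminus C_j$ is disjoint from every $C_l$ with $|l|\le|j|$, so by Lemma 3, $B_j$ is independent of the corresponding family of events $A_l$. Order the indices by $|j|$. Lemma 4 shows that a.s. infinitely many $A_j\cap B_j$ occur.

Take such a $j$ for which (3.3) holds, with $n$ and $T$ as above. Suppose that $V=\{\hat\theta_T\ge\theta_0(0)-c\}$ contains $C_j$. Apply (2.4), treating separately $C_j$, the other boxes contained in $V$, and the cut boxes. We get

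$$0\le\sum_{x_t\in V\cap O_j}(\varepsilon_t+2c)\le-\delta n+3cKn+\frac{\delta n}4+\frac{\delta n_j}4<0 .$$

This is impossible, so $\hat\theta_T<\theta_0-c$ somewhere in $C_j$, and $\Delta_T(h)>c$. Since $T\ge n_j\to\infty$, the proof is complete. □

**COROLLARY 1.** *Assume* (B.1) *and* (B.2).

(i) *If $h(s)=s^{d/(p-1)}$ with $p>1$, then $\Delta_T(h)\to0$ a.s. if and only if $E|\varepsilon_1|^p<\infty$.*

(ii) *The condition $h(s)/\log s\to\infty$ is necessary for $\Delta_T(h)\to0$ a.s. It is sufficient if $Ee^{b|\varepsilon_1|}<\infty$ for some $b>0$.*

PROOF. In (i), (2.1) says that $EL_\delta^{p-1}<\infty$ for all $\delta>0$. Equivalently,

$$\sum_nn^{p-2}P\Big(\sup_{k\ge n}|S_k|/k>\delta\Big)<\infty\quad\text{for all }\delta>0.$$

For centered i.i.d. variables and $p>1$, this is equivalent to $E|\varepsilon_1|^p<\infty$ by the theorem of Baum and Katz [1]. In (ii), necessity follows from Lemma 5(iii). Sufficiency holds because $P(L_\delta\ge n)$ then decreases exponentially. □

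For Theorem 2 we need an inequality of Fuk–Nagaev type.

**LEMMA 6.** *Assume* (B.1) *and $E(|\varepsilon_t|^p\mid\mathscr F_{t-1})\le\mu$, for constants $p>1$ and $\mu\ge1$. For each $\eta>0$ there is a $K$ such that, for all $j$ and $b>0$,*

$$P\big(e_j(T)>\eta(\lambda_j(T)+b)\text{ for some }T\big)\le Kb^{1-p}.$$

PROOF. It suffices to show, for each of the three functions $f$ and uniformly in $j$, that

$$P\Big(\max_{\lambda_j(T)\le n}|X_T(f,C_j)|>\eta n/2\Big)=O(n^{1-p}),$$

and then to sum over $n=b,2b,4b,\dots$.

Replace $f$ by $f1_{\{|f|\le\tau n\}}$, where $0<\tau<1$. An observed term changes with probability at most $\Lambda\mu n(\tau n)^{-p}$. The compensator changes by at most $\Lambda\mu n(\tau n)^{1-p}$, which is below $\eta n/4$ for large $n$.

The new martingale has increments bounded by $y=2\tau n$ and total conditional variance at most $V=\Lambda\mu n^{1+(2-p)^+}$. By Freedman's inequality [7], such a martingale reaches $z$ in absolute value with probability at most $2(eV/(zy))^{z/y}$. For $z=\eta n/4$ this is $O(n^{-\min(1,p-1)\eta/(8\tau)})$. Choose $\tau$ small. □

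PROOF OF THEOREM 2. *Sufficiency.* Replace $\varepsilon_t$ by $0$ whenever $E(|\varepsilon_t|^p\mid\mathscr F_{t-1})>\mu$. This leaves the data unchanged on events whose probability tends to $1$ as $\mu\to\infty$. So we may assume the bound in Lemma 6, and take $M=\mu$.

Fix $c,q,\eta$ and an origin $o$ as in Section 2. Let $T_i'$ be the first $T$ for which $(o,i)$ belongs to a point of $R_T$, or $\infty$ if there is none. Put $n_i=\lambda_i(T_i')$. By (2.11), each $Q_j$ gives rise to a bounded number of indices $i$, and for these $\operatorname{vol}C_i$ is comparable to $\operatorname{vol}Q_j$. Hence $\sum_in_i^{1-p}<\infty$.

Put $b_j=\inf_in_iq^{-|j-i|/4}$. Then

$$\sum_jb_j^{1-p}\le\sum_in_i^{1-p}\sum_{k\in\mathbb Z^d}q^{(p-1)|k|/4}<\infty .$$

By Lemma 6, a.s. all but finitely many $j$ satisfy $e_j\le\eta(\lambda_j+b_j)$ for all $T$. The same lemma, with $\eta/2$ and $b\to\infty$, gives $e_j\le\eta\lambda_j$ for the remaining $j$ and large $T$. Thus, for large $T$, (2.9) holds for every $i$ with $T_i'\le T$. Apply Proposition 1 and Remark 2, and let $c\to0$.

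*The example.* Now put $n_j=T_j\operatorname{vol}Q_j$. By enlarging the $T_j$, we can arrange that $n_j\ge1$ and $n_j\to\infty$ while the series still diverges. Indeed, if infinitely many $n_j$ lie below some bound, raise the $k$th of these to order $\log(k+2)$ and set the other $T_j$ equal to $\infty$. Otherwise discard finitely many cells.

Let $x_t$ be uniform. Given $x_t\in Q_j$, let $\varepsilon_t=\pm n_j$ with probability $n_j^{-p}/2$ each, and $\varepsilon_t=0$ otherwise. If $n_j=\infty$, let $\varepsilon_t=0$. Then (B.1) and (B.3) hold.

Let the observations arrive at the jumps of an independent unit-rate Poisson process $\Pi$. Use the grid with $o=0$ and $q=1/2$, so that $C_j=Q_j$, and put $c=2^{-d-3}$. For $T_j<\infty$, consider the observations that have arrived by time $2T_j$.

Let $A_j$ be the event that exactly one of those in $Q_j$ has a nonzero error, and that this error is negative. Then $P(A_j)=n_j^{1-p}\exp(-2n_j^{1-p})$, and these probabilities have an infinite sum.

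Let $B_j$ be the event that $\sum(|\varepsilon_t|+c)\le n_j/2$, where the sum runs over the observations in $O_j\setminus Q_j$ and those in $Q_j$ with zero error. Their number is Poisson with mean at most $2^{d+1}n_j$. The expected sum of their absolute errors is at most $2^{d+1}n_j\sup_{|l|>|j|}n_l^{1-p}=o(n_j)$. Hence $P(B_j)\to1$.

Disjoint parts of a Poisson process are independent, so Lemma 4 applies with the indices ordered by $|j|$. On $A_j\cap B_j$, put $T=\Pi(2T_j)$. By (2.4) with $b=-c$ and $O=O_j$, the fitted value at the exceptional observation is below $-c$. Finally, $T\ge T_j$ for all but finitely many $j$, and then $Q_j\subset R_T$. □

REMARK 3. Let $1\le k\le d$. Take $T_j\operatorname{vol}Q_j\asymp(1+|j|)^\gamma$ when $j_{k+1},\dots,j_d$ lie below a fixed bound, and $T_j=\infty$ otherwise. This describes the approach to a face of codimension $k$, and (2.2) holds exactly when $\gamma>k/(p-1)$. For $k=d$, the borderline exponent is admissible for i.i.d. errors with a $p$th moment, by Corollary 1, but not for all errors satisfying (B.3).

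We now compare these results with earlier ones. In several dimensions, the uniform results closest to ours concern fixed interior sets. These are Corollary 1 of [2] and the consistency theorem of [10] for isotonic estimates of conditional distribution functions. Both allow more general designs than (B.1). The risk bounds of [8] control the average squared error, while [4] analyzes block estimators, whose max-min formula involves only rectangles.

For $d=1$, where lower sets are intervals, more is known. Uniform finite-sample bands under sub-Gaussian errors are given in [17], and the decreasing density estimator is studied at points approaching the boundary in [12]. Remedies based on penalties or modified designs appear in [16] and [3]. We know of no earlier necessary and sufficient condition, or exact constant, for the boundary layer of the least-squares estimator when $d\ge2$.

## 4. The critical layer.

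PROOF OF THEOREM 3. We may take $\theta_0=0$ and $\sigma=1$. Fix $c>0$ and put

$$J=1-Ee^{-c(\varepsilon_1+c)}=1-e^{-c^2/2},$$

so that $g(J)=c$.

*Upper bounds.* Let $0<\tau<1$ and $\kappa'=(1-\tau)\kappa$. Choose $a\in(0,1]$ with $(1+a)^{-d}>1-\tau$. Take $o=0$, and choose $q$ satisfying (2.6) with $M=1$, as well as

$$q^d>1-\tau,\qquad(1-q^{2d})Ee^{c|\varepsilon_1|}\le\tau J.$$

By Lemma 2, $(1+c)e_j\le\beta\lambda_j/2+W\ell_j$ for all $j$ and $T$, with $W$ a.s. finite. Put $J_\tau=(1-\tau)^2J-c\tau$. We claim that for each constant $W_0$, uniformly in $i$,

$$P\big(W\le W_0,\ \hat\theta_T(z_i)<-c\text{ for some }T\text{ with }Tq^{|i|}\ge\kappa'\ell_i\big)=O\big(e^{-\kappa'J_\tau\ell_i}\big).\tag{4.1}$$

Write $K=\kappa'\ell_i$. On the event in (4.1), the set $D=\{\hat\theta_T<-c\}$ contains $O_i$. By (2.3) it satisfies (2.10), now with exponent $a$ in the weight. Label the cells by $k=j-i$, and the diagonals by the classes of $\mathbb Z^d$ modulo $\mathbb Z\mathbf 1$. By (2.5) and (2.8), a diagonal $\Gamma$ contributes at least $-K\sum_{k\in\Gamma}\varphi(k)$ to the sum in (2.10), where

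$$\varphi(k)=q^{a\,u(k)}\Big(\frac{W_0(1+|k|)}{\kappa'}-\frac\beta2(1-q)^dq^{2u(k)-|k|}\Big)^+ .$$

This function does not depend on $i$, and it is summable over $\mathbb Z^d$. Indeed, it vanishes when $u(k)\le|k|/4$ and $|k|$ is large, and it is $O((1+|k|)q^{a|k|/4})$ when $u(k)>|k|/4$. Moreover,

$$\sum_{j\ge i}w_j\operatorname{vol}C_j=q^{|i|}\Big(\frac{1-q}{1-q^{1+a}}\Big)^d\ge(1+a)^{-d}q^{|i|}.$$

We can therefore choose a finite set $\mathscr N$ of classes, independent of $i$, with two properties. The sum of $\varphi$ outside $\mathscr N$ is at most $\tau$, and the part of the last sum coming from $\mathscr N$ is at least $(1-\tau)q^{|i|}$. By (2.10), the diagonals in $\mathscr N$ together contribute at most $\tau K$.

For $\Gamma\in\mathscr N$, let $s_\Gamma$ be the number of its active cells outside $O_i$. The vector $s=(s_\Gamma)$ determines the active cells of these diagonals. For each possible $s$, define $F_s(x,\varepsilon)$ to be $-w(x)|\varepsilon|$ on their leading cells, $w(x)(\varepsilon+c)$ on their other active cells, and $0$ elsewhere. On the event in (4.1),

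$$\sum_{t\le T}F_s(x_t,\varepsilon_t)\le\tau K\quad\text{for some }s\text{ and some }T\ge Kq^{-|i|}.\tag{4.2}$$

Fix $s$. Let $\nu$ be the sum of $w_j\operatorname{vol}C_j$ over these active cells, and let $\nu_0$ be the part coming from the leading cells. The terms decrease along each diagonal, so

$$\nu\ge q^{|i|}\Big(1-\tau+\gamma\sum_\Gamma s_\Gamma\Big)$$

with $\gamma>0$ independent of $i$ and $s$. Since $e^{wy}-1\le w(e^y-1)$ for $0\le w\le1$, (2.7) gives

$$Ee^{-cF_s(x_1,\varepsilon_1)}-1\le-J(\nu-\nu_0)+(Ee^{c|\varepsilon_1|}-1)\nu_0\le-(1-\tau)J\nu .$$

Thus $\exp(-c\sum_{t\le T}F_s+(1-\tau)J\nu T)$ is a supermartingale. By the maximal inequality, (4.2) holds for this $s$ with probability at most

$$\exp\Big(-KJ_\tau-(1-\tau)J\gamma K\sum_\Gamma s_\Gamma\Big).$$

Since $K\ge\kappa'\log2$, summing over $s$ proves (4.1).

Let $x\in R_T(h)$ and $x\in C_{i-\mathbf 1}$. Then $z_i\le x$ and

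$$Tq^{|i|}\ge q^d\kappa\log\big(2+(|i|-d)\log(1/q)\big).$$

As $q^d\kappa>\kappa'$, all such $i$ satisfy $Tq^{|i|}\ge\kappa'\ell_i$ once $T$ is large.

If $\kappa J>d$, choose $\tau$ with $\kappa'J_\tau>d$. The bounds (4.1) are then summable, so a.s. on $\{W\le W_0\}$ only finitely many of these events occur. For each of the finitely many exceptional $i\ge\mathbf 1$, the point $z_i$ is interior, and $\hat\theta_T(z_i)\to0$ by Corollary 1. Letting $W_0\to\infty$ and reflecting, we get $\limsup\Delta_T(h)\le c$ a.s.

If $\kappa J>d-1$, choose $\tau$ with $\kappa'J_\tau>d-1$. Let $m=m(T)$ be the largest integer with $Tq^m\ge\kappa'\log(2+m)$. Each $z_i$ in question dominates some $z_l$ with $|l|=m$. So

$$P\Big(\inf_{R_T(h)}\hat\theta_T<-c\Big)\le P(W>W_0)+O\big(m^{d-1-\kappa'J_\tau}\big).$$

Let $T\to\infty$, then $W_0\to\infty$, and reflect. This gives $P(\Delta_T(h)>c)\to0$.

*Lower bounds.* Let $0<c'<c$ and $\kappa_1>\kappa$. Choose $\alpha\in(0,1)$ with $\alpha^d\kappa_1>\kappa$, and put

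$$b=\tfrac12(c-c')e^{-c^2/2}(1-\alpha)^d.$$

This time take $q$ small, with $q<\min(\alpha,1/2)$ and $dq(1+c)<b/2$. Let the observations again arrive at the jumps of a unit-rate Poisson process $\Pi$.

For $z\in(0,1/2]^d$ and a time $s$, put $O=(0,z]$, $C=(qz,z]$ and $K=s\operatorname{vol}O$. Using the observations that have arrived by time $s$, define

$$A=\Big\{\sum_{x_t\in V\cap C}(\varepsilon_t+c')\le-bK\text{ for every upper set }V\ni\alpha z\Big\},$$

$$B=\Big\{\sum_{x_t\in O\setminus C}(|\varepsilon_t|+c')<bK\Big\}.$$

On $A\cap B$, (2.4) forces $\hat\theta_{\Pi(s)}(\alpha z)<-c'$. By rescaling, the probabilities of $A$ and $B$ depend on $(z,s)$ only through $K$. We claim that, as $K\to\infty$,

$$P(B)\to1,\qquad P(A)\ge e^{-(J+o(1))K}.\tag{4.3}$$

The first assertion follows from $\operatorname{vol}(O\setminus C)\le dq\operatorname{vol}O$ and the law of large numbers. For the second, define a law $P'$ by multiplying the Poisson intensity in $C$, up to time $s$, by $e^{-c(\varepsilon+c)}$. Under $P'$, points in $C$ arrive at $e^{-c^2/2}$ times the original rate, their errors are $N(-c,1)$, and

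$$\frac{dP}{dP'}=\exp\Big(c\sum_{x_t\in C}(\varepsilon_t+c)-(1-q)^dJK\Big).$$

Divide $C$ into $k^d$ congruent boxes, of which an upper set cuts a fraction at most $d/k$. Apply the law of large numbers in each box to $\varepsilon_t+c$ and to $|\varepsilon_t+c|$, and then let $k\to\infty$. This shows that

$$K^{-1}\sup_V\Big|\sum_{x_t\in V\cap C}(\varepsilon_t+c)\Big|\to0\quad\text{in }P'\text{-probability}.$$

Every upper set containing $\alpha z$ contains $(\alpha z,z]$. Under $P'$, the number of observations there, divided by $K$, tends in probability to $e^{-c^2/2}(1-\alpha)^d$. Hence $P'(A)\to1$, and the formula for $dP/dP'$ gives (4.3).

If $\kappa J<d$, choose $\kappa_1$ with $\kappa_1J<d$. For $j\ge\mathbf 1$, take $z_j=(q^{j_1},\dots,q^{j_d})$ and $s_j=\kappa_1\ell_jq^{-|j|}$. The resulting events $A_j$ are independent, and $\sum_jP(A_j)=\infty$ by (4.3). Each $B_j$ involves only cells $C_l$ with $|l|>|j|$. By Lemma 4, a.s. infinitely many $A_j\cap B_j$ occur. Since $\Pi(s)/s\to1$ and $\alpha^d\kappa_1>\kappa$, we have $\alpha z_j\in R_{\Pi(s_j)}(h)$ for large $|j|$. Thus $\limsup\Delta_T(h)\ge c'$ a.s.

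If $\kappa J<d-1$, choose $\kappa_1$ with $\kappa_1J<d-1$. Take $s=T$ and $K=\kappa_1\log\log T$, and write $K/T=\chi q^m$ with $m$ an integer and $\chi\in(q,1]$. Use the points

$$z=(\chi q^{j_1},q^{j_2},\dots,q^{j_d}),\qquad j\ge\mathbf 1,\ |j|=m.$$

Their number is of order $(\log T)^{d-1}$, and $\alpha z\in R_T(h)$ for large $T$. The sets $C$ are disjoint from one another and from all the sets $O\setminus C$. By (4.3) and Lemma 4, some $A\cap B$ occurs with probability tending to $1$.

The union of the sets $O$ has volume $O((\log T)^d/T)$, while $\Pi(T)-T=O_P(\sqrt T)$. So with probability tending to $1$, the samples of sizes $T$ and $\Pi(T)$ agree on this union. Then (2.4) applies to $\hat\theta_T$ as well, and $P(\Delta_T(h)>c')\to1$.

As $c'<c$ were arbitrary, the four bounds prove the theorem. □

## 5. Truncated estimators.

For $d=1$, the estimator is repaired in [2] by passing to $\min(\hat\theta_T,\mu_T)$, where $\mu_T$ consistently estimates the largest value of $\theta_0$. For $d\ge2$, a cap of this kind is not enough. To see this, we move the endpoint example of [2] to a face.

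*Counterexample.* Let $d\ge2$ and $\theta_0(x)=\sum_rx^r$, with regressors and errors as in Theorem 3. Put $x^*=(1,\frac12,\dots,\frac12)$. Whenever the first coordinate of $x_T$ sets a record, $x_T$ is maximal in the sample, so $\hat\theta_T(x_T)\ge y_T$. There are infinitely many records, and the errors and remaining coordinates at these times are i.i.d. Hence $\limsup\hat\theta_T(x^*)=\infty$ a.s. If $\mu_T\to\theta_0(\mathbf 1)=d$, then

$$\limsup_{T\to\infty}\min(\hat\theta_T(x^*),\mu_T)=d>\frac{d+1}2=\theta_0(x^*)\quad\text{a.s.}$$

The cap must therefore vary with $x$. Theorem 1 determines on which of the sets $R_T(h)$ a successful repair can leave the fit untouched.

**COROLLARY 2.** *Assume* (B.1) *and* (B.2). *Condition* (2.1) *is necessary and sufficient for the existence of increasing estimators that agree with $\hat\theta_T$ on $R_T(h)$ and converge a.s. to $\theta_0$ uniformly on the closed cube.*

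PROOF. Necessity is contained in Theorem 1. For sufficiency, choose $\delta_T\to0$ such that $[\delta_T,1-\delta_T]^d\subset R_T(h)$ for large $T$. Let $\bar\theta_T(x)$ be the value of $\hat\theta_T$ at the point of this smaller cube nearest to $x$. Then $\bar\theta_T$ is increasing. By Theorem 1 and the continuity of $\theta_0$, it converges a.s. to $\theta_0$ uniformly on $[0,1]^d$, and

$$a_T=\sup_{R_T(h)}|\hat\theta_T-\bar\theta_T|\to0\quad\text{a.s.}$$

The estimator

$$\tilde\theta_T=\max\big\{\bar\theta_T-a_T,\ \min(\hat\theta_T,\ \bar\theta_T+a_T)\big\}$$

has the required properties. □
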